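\documentclass[onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amssymb,amsthm}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Approximability of Diversified Top-$k$ Search under Categorical and Euclidean Dissimilarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a set of candidate nodes, diversified top-$k$ search asks for at most $k$ pairwise dissimilar nodes that maximize a monotone submodular function. For arbitrary dissimilarities, Meng and Shen showed that the problem is as hard as independent set. In this paper, we ask how much can be gained when the dissimilarity has structure. First, let every node have $M$ categorical attributes over an unrestricted alphabet, and require any two results to differ in at least two attributes. We give an $\Omega(\log M/M)$-approximation and prove that this order is optimal for all large fixed $M$. Second, let the nodes be Euclidean points of unrestricted dimension, and allow the distance threshold to be relaxed by a factor $\sqrt2+\eps$. For all small fixed $\eps>0$, we give an $\Omega(\eps\log(1/\eps))$-approximation and prove that no ratio better than $O(\eps\log^2(1/\eps))$ is possible. In particular, there is no constant ratio at relaxation exactly $\sqrt2$. Both hardness results concern randomized polynomial-time algorithms, assume $NP\not\subseteq BPP$, and hold even when the objective only counts the results. They come from one construction, which transfers a packing problem to the axis-parallel lines of a grid.
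\end{abstract}

\section{Introduction}

Returning a few relevant nodes that do not resemble one another is a basic task in graph search and recommendation. Meng and Shen \cite{MS} model it by maximizing a combination of relevance and attribute coverage, subject to a lower bound $r$ on the dissimilarity of every two results. They prove that the problem is as hard as independent set. They also give a greedy algorithm with a stated ratio of order $1/\Delta$, where $\Delta$ is the maximum degree of the graph of conflicting pairs.

The hardness proof chooses the dissimilarity of every pair separately. In an attributed network, dissimilarities often come from node profiles or from an embedding, and then they cannot be chosen so freely. This raises two questions.

Firstly, suppose that profiles consist of $M$ categorical attributes and we only wish to remove near-duplicates, that is, profiles that differ in at most one attribute. Greedy selection has ratio $\Omega(1/M)$, however large $\Delta$ is. Does the ratio have to decrease with $M$, and how fast?

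Moreover, $r$ is a tuning parameter, and a user may accept separation $r/c$ in place of $r$. In any metric, greedy selection has a constant ratio at $c=2$ \cite{GIST}. In Euclidean space, Rankin's packing bound \cite{Rankin} gives it ratio $\Omega(\eps)$ already at $c=\sqrt2+\eps$. Is the loss near $\sqrt2$ a defect of greedy selection, or is it unavoidable?

The main contributions of this paper are as follows, where the hardness results assume $NP\not\subseteq BPP$. (1) For $M$ categorical attributes, the optimal ratio is $\Theta(\log M/M)$ (Theorems \ref{thm:alg} and \ref{thm:cd}). (2) For Euclidean points and relaxation $\sqrt2+\eps$, it lies between $\Omega(\eps\log(1/\eps))$ and $O(\eps\log^2(1/\eps))$ (Theorems \ref{thm:alg} and \ref{thm:ed}). In both cases the alphabet or the dimension is part of the input. (3) Both lower bounds follow from a lifting theorem (Theorem \ref{thm:lift}), which turns a set system into a subset of a grid of constant dimension and retains its packing gap.

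\section{Problem Formulation}

\subsection{Preliminaries}

Let $V$ be the set of nodes. The objective $f:2^V\to\mathbb{R}_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We write $f_v(S)=f(S\cup\{v\})-f(S)$. For $x\in[0,1]^V$, let $x(S)=\sum_{v\in S}x_v$, and let $F(x)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $x_v$. In a graph, $N^+(v)$ is the closed neighborhood of $v$.

A \emph{line} in direction $j$ of the grid $[Q]^M$ consists of $Q$ points that agree outside coordinate $j$. Every point lies on $M$ lines, and two distinct lines share at most one point. A \emph{code} is a set of points no two of which lie on a line, and $\alpha(P)$ is the size of a largest code in $P\subseteq[Q]^M$. A code \emph{covers} the lines through its points. A \emph{rectangle} consists of four points that agree outside two coordinates and form a $2\times2$ grid in those two.

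\subsection{Problem Definition}

\begin{problem}
\textsc{Categorical Diversification ($M$-CD)}. Given $f$, an integer $k\ge1$ and a profile in $[Q]^M$ for each node, maximize $f(S)$ over sets of at most $k$ nodes whose profiles pairwise differ in at least two coordinates.
\end{problem}

\begin{problem}
\textsc{Relaxed Euclidean Diversification ($c$-ED)}. We are given $f$, an integer $k\ge1$, a rational vector for each node, and $r>0$ with $r^2$ rational. Let $OPT$ be the largest value of a set of at most $k$ nodes with pairwise distances at least $r$. Find a set of at most $k$ nodes with pairwise distances at least $r/c$ whose value is large compared with $OPT$.
\end{problem}

A \emph{$\rho$-approximation} is a randomized polynomial-time algorithm whose output has expected value at least $\rho\cdot OPT$.

Our hard instances use $f(S)=|S|$ and $k=|V|$. This is the objective of \cite{MS} with $\lambda=0$ and unit relevance. The formulation in \cite{MS} asks for exactly $k$ nodes. The hardness results extend to it by adding $k$ nodes of zero relevance that conflict with nothing. Our algorithm may return fewer than $k$ nodes.

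\begin{example}\label{ex:rect}
Encode each coordinate of a profile by a unit vector. Distinct points on a line are then at distance $\sqrt2$, and all other pairs are at distance at least $2$. So hardness for $M$-CD gives hardness for $c$-ED whenever $c<\sqrt2$. If the profiles contain a rectangle, no encoding has a larger distance ratio, because the squared diagonals of a quadrilateral sum to at most its squared sides. To pass $\sqrt2$ in this way, we need hard instances without rectangles.
\end{example}

\subsection{Connection to Set Packing}

Replacing each profile by its $M$ lines makes $M$-CD with $f(S)=|S|$ a special case of $M$-dimensional matching. That problem has no ratio better than $O(\log M/M)$ unless $P=NP$ \cite{HSS}, and none better than $O(1/M)$ unless $NP\subseteq BPP$ \cite{LST}. These bounds do not transfer, since in $M$-CD the lines must fit into one grid. In fact, Theorem \ref{thm:alg} beats the second bound for $M$-CD.

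\section{Algorithms}

\subsection{Local Constraints}

The \emph{conflict graph} joins two nodes if they may not both be returned. We divide its edges into two kinds. In $M$-CD, an edge is \emph{short} if its two profiles are equal. In $c$-ED, it is short if its length is less than $r/(2c)$. Other edges are \emph{long}. Let $N_0^+(v)$ consist of $v$ and its neighbors along short edges. Put $m=\max(16,M)$ for $M$-CD, and $m=\max(16,2/\eps)$ for $(\sqrt2+\eps)$-ED with $0<\eps\le1/2$.

\begin{lem}\label{lem:lp}
The indicator vector of an optimal set satisfies
\begin{equation}\label{eq:lp}
x(V)\le k,\quad x(N^+(v))\le m,\quad x(N_0^+(v))\le1,\quad x(N^+(u)\cap N^+(v))\le16
\end{equation}
for all nodes $v$ and all long edges $uv$.
\end{lem}

\begin{IEEEproof}
In $M$-CD, each line holds at most one optimal node. The profiles of $N^+(v)$ lie on $M$ lines. Those of $N_0^+(v)$ lie on one line, and so do those of $N^+(u)\cap N^+(v)$.

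In $c$-ED, scale so that $r=c$. Suppose $s$ points at pairwise distance at least $c$ lie in a ball of radius $R$, where $2R^2<c^2$. The sum of their squared pairwise distances is at least $\binom s2c^2$ and at most $s^2R^2$. This gives Rankin's bound $s\le(1-2R^2/c^2)^{-1}$. For $N^+(v)$, take $R=1$ to get $s\le2/\eps$. The set $N_0^+(v)$ has diameter less than $1$. For a long edge $uv$, the parallelogram law puts $N^+(u)\cap N^+(v)$ within squared distance $15/16$ of the midpoint, so $s\le16$.
\end{IEEEproof}

\subsection{The Sample-and-Color Algorithm}

We use two known results. Continuous greedy \cite{CCPV} finds in polynomial time a point $x$ of an explicit packing polytope with $\E F(x)$ at least half the value of its best integral point. Also, a triangle-free graph of maximum degree at most $d$, where $d\ge2$, can be properly colored with $O(d/\log d)$ colors in randomized polynomial time. This is Johansson's theorem in the algorithmic form of \cite{PS,Molloy}.

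\begin{algorithm}[H]
\caption{Sample-and-Color}\label{alg:sc}
\textbf{Input:} The conflict graph, $f$, $k$, $m$

\textbf{Output:} An independent set with at most $k$ nodes

1: find $x\in[0,1]^V$ satisfying (\ref{eq:lp}) by continuous greedy;

2: $b\leftarrow1/(20\sqrt m)$; put each $v$ in $R$ independently with probability $bx_v$;

3: \textbf{if} $|R|>k$ \textbf{then return} $\emptyset$;

4: $R'\leftarrow$ the nodes of $R$ with at most $10bm$ neighbors in $R$ and in no triangle of $R$;

5: color $R'$ with $O(bm/\log m)$ colors;

6: \textbf{return} the color class of largest value;
\end{algorithm}

\begin{thm}\label{thm:alg}
Algorithm \ref{alg:sc} is an $\Omega(\log M/M)$-approximation for $M$-CD with $M\ge2$, and an $\Omega(\eps\log(1/\eps))$-approximation for $(\sqrt2+\eps)$-ED with $0<\eps\le1/2$.
\end{thm}

\begin{IEEEproof}
Set $R'=\emptyset$ if step 3 returns. Condition on $v\in R$. Counting short and long edges at $v$ separately, the expected number of triangles of $R$ at $v$ is at most $b^2(m+16m)=17/400$. By Markov's inequality, $v$ has too many neighbors with probability at most $1/10$, and $|R|>k$ with probability at most $b$. So $v\in R'$ with conditional probability at least $3/4$.

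Order the nodes, and let $R_{<v}$ be the part of $R$ before $v$. Submodularity gives $f(R')\ge\sum_{v\in R'}f_v(R_{<v})$. Given $v\in R$, both the event $v\in R'$ and the value $f_v(R_{<v})$ are decreasing in $R$. Harris's inequality therefore gives, as in \cite{CVZ},
\[
\E f(R')\ge\tfrac34F(bx)\ge\tfrac34\,bF(x).
\]
By subadditivity, the best color class keeps an $\Omega(\log m/(bm))$ fraction of $f(R')$. With Lemma \ref{lem:lp}, the ratio is $\Omega(\log m/m)$.
\end{IEEEproof}

\section{Hard Instance Setup}

\subsection{Set Systems}

\begin{defn}
\textsc{Colliding System}. A \emph{$q$-system} is a finite set $U$ with an explicitly listed probability distribution on subsets of size at most $q$, called \emph{groups}. Every element must lie in a random group $G$ with the same probability $p>0$. For $A\subseteq U$, let
\[
\mu_1(A)=\Pr[|A\cap G|=1],\qquad\mu_2(A)=\Pr[|A\cap G|\ge2].
\]
The system is \emph{$\beta$-packable} if some $A$ has $\mu_1(A)\ge\beta$ and $\mu_2(A)=0$. It is \emph{$(a,\sigma)$-colliding} if every $A$ has $\mu_2(A)\ge a(\mu_1(A)-\sigma)$.
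\end{defn}

We need one hard family with $\beta=1$, and another whose groups are pairs. Below, $t_+=\max(t,0)$.

\begin{lem}\label{lem:lc}
There is an absolute constant $C_1$ such that, for every fixed $0<a\le1/10$ and some $q\le a^{-C_1}$, it is NP-hard to distinguish $1$-packable $q$-systems from $(a,10a)$-colliding ones.
\end{lem}

\begin{IEEEproof}
A label cover instance consists of a simple biregular bipartite graph on $X\cup Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge. A labeling satisfies $xy$ if $\pi_{xy}$ sends the label of $x$ to that of $y$. With alphabets of size $a^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which at most an $a$ fraction of the edges can be satisfied \cite{Raz,Feige}.

Let $U=X\times\Sigma_X$. With probability $1/2$, the group is a \emph{left group} $\{x\}\times\Sigma_X$ for a uniform $x$. Otherwise it is a \emph{right group}. To form one, choose a uniform $y$ and, independently for each $b\in\Sigma_Y$, a uniform neighbor $x_b$ of $y$. Take the union of the disjoint \emph{parts} $\{x_b\}\times\pi_{x_by}^{-1}(b)$. By biregularity, $p=1/|X|$. A satisfying labeling gives a set that meets every group exactly once.

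Now take an instance of value at most $a$ and any $A\subseteq U$. Let $\nu_1$ and $\nu_2$ be the fractions of $X$ with exactly one label and at least two labels in $A$. Given $y$, the events that $A$ meets the various parts are independent. Let $w_y$ be the probability of their union, $s_y$ the largest of their probabilities, and $w=\E w_y$.

Label each $x$ that has one label in $A$ by that label, and each $y$ by a label attaining $s_y$. This shows $\E s_y\le\nu_2+a$. Counting only the vertices with one label, and using $1-e^{-t}\ge t/2$ on $[0,1]$, gives $w\ge\nu_1/2$. Hence $\mu_1(A)\le(\nu_1+w)/2\le2w$.

For fixed $y$, take the shortest initial sequence of events whose union has probability at least $(w_y-s_y)/2$. That probability is at most $(w_y+s_y)/2$, so the union of the remaining events also has probability at least $(w_y-s_y)/2$. By independence and Jensen's inequality,
\[
\mu_2(A)\ge\frac{\nu_2}2+\frac{(w-\nu_2-a)_+^2}8.
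\]
Since $t_+^2/8\ge2at-8a^2$ for all real $t$, this is at least $a(2w-10a)\ge a(\mu_1(A)-10a)$.
\end{IEEEproof}

\begin{lem}\label{lem:chan}
For every sufficiently small fixed $a>0$ and some $\beta=\Omega(1/\log(1/a))$, it is NP-hard to distinguish $\beta$-packable $2$-systems from $(a,27a)$-colliding ones.
\end{lem}

\begin{IEEEproof}
Let $K$ be the least number of the form $2^h-1$ with $2^{1-K/2}\le a$. Consider lists of Boolean constraints, each requiring the values of $K$ distinct variables to lie in a given coset of the Hadamard code of length $K$. This code has $K+1$ words, and each coordinate is balanced. By Chan's theorem \cite{Chan}, it is NP-hard to distinguish instances of value at least $1/2$ from those of value at most $2(K+1)2^{-K}$.

Let $U$ consist of all pairs of a constraint and a satisfying assignment to its variables. To form a group, choose a variable $x$ with probability proportional to its number of occurrences. Then, independently for $b=0,1$, choose a uniform element that assigns $b$ to $x$. By balance, a random member of the group together with $x$ is distributed as a uniform element together with a uniform variable of it. In particular $p=2/|U|$. The elements consistent with an assignment of value at least $1/2$ have $\mu_2=0$ and $\mu_1\ge1/(K+1)$.

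Now take an instance of small value, and let $A$ have density $d$ in $U$. Let $d_b(x)$ be the density of $A$ among the elements assigning $b$ to $x$. Let the assignment $\varphi$ give each $x$ a bit $b$ maximizing $d_b(x)$. Call an element \emph{close} if it disagrees with $\varphi$ on at most $K/10$ variables.

Flip each bit of $\varphi$ independently with probability $1/10$. A close element becomes consistent with probability at least $(0.1^{0.1}0.9^{0.9})^K\ge2^{-K/2}$. No assignment is consistent with more than a $2^{1-K}$ fraction of $U$. So at most an $a$ fraction of the elements are close. Counting the disagreements of $A$ with $\varphi$ gives
\[
\tfrac12\,\E_x\min(d_0(x),d_1(x))\ge(d-a)/10.
\]
Therefore $\mu_2(A)=\E_xd_0(x)d_1(x)\ge(d-a)_+^2/25\ge2a(d-a)-25a^2$. Finally, $\mu_1(A)\le2d$.
\end{IEEEproof}

\subsection{Parameter Settings and the Lifting Construction}

Fix $a,\sigma,\beta\in(0,1]$ and positive integers $q,M$ with
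\begin{equation}\label{eq:M}
M\ge\frac4a\Bigl(2+\ln\frac q\sigma\Bigr).
\end{equation}
Fix $0<\xi\le1/4$ so small that $\omega=(3M+1)\xi+2M\xi\ln(1/\xi)$ is at most $\sigma/q$. Given a $q$-system, take an integer $n\ge\max(|U|,1/p)$ and put
\[
Q=n^{10M},\quad\Lambda=Q^{M-1},\quad N=p\Lambda,\quad D=p^{M-1}Q,\quad t^*=\lfloor(1-\xi)N\rfloor.
\]
There are $\Lambda$ lines in each direction. Note that $D\ge n^{9M}$ and $N|U|\le q\Lambda$. Until the end of Section \ref{sub:proof}, asymptotic notation refers to $n\to\infty$, and its constants may depend on the fixed parameters.

\begin{algorithm}[H]
\caption{Lifting}\label{alg:lift}
\textbf{Input:} A $q$-system on $U$

\textbf{Output:} A set $P\subseteq[Q]^M$

1: give every line an independent random group, its \emph{name};

2: \textbf{for} each $u\in U$, independently, \textbf{do}

3: \quad $\cL_u\leftarrow$ the lines whose name contains $u$; $E_u\leftarrow$ the points with all $M$ lines in $\cL_u$; $C_u\leftarrow\emptyset$;

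4: \quad \textbf{for} $t=0,\dots,t^*-1$ \textbf{do}

5: \qquad call a point of $E_u$ \emph{available} if $C_u$ covers none of its lines;

6: \qquad \textbf{if} fewer than $(1-n^{-1/2})ND(1-t/N)^M$ points are available \textbf{then} abort this run with $C_u=\emptyset$;

7: \qquad add a uniform available point to $C_u$;

8: \textbf{return} $\bigcup_uC_u$ with all points that lie in a rectangle of this union deleted;
\end{algorithm}

The running time is polynomial in $n$ and the input size. The names ensure that points of $C_u$ and $C_v$ conflict only if $u$ and $v$ share a group. The work lies in showing that the grid creates no large codes of its own.

\begin{thm}\label{thm:lift}
The set $P$ has no rectangle and has at most $q$ points on each line. If the system is $\beta$-packable, then $\alpha(P)\ge\beta\Lambda/2$ with probability $1-o(1)$. If it is $(a,\sigma)$-colliding, then $\alpha(P)\le4\sigma\Lambda$ with probability $1-o(1)$.
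\end{thm}

\section{Results and Analysis}

We bound the probability that some subset of $C_u$ covers a prescribed set of lines. Up to the cost of choosing the subset, the bound is a product measure on lines. This measure comes from a small family that does not depend on the names, which lets us apply the colliding property to each line separately.

\subsection{The Random Codes}

Call the naming \emph{regular} if, for every $u$, the set $\cL_u$ has $(1\pm1/n)N$ lines in each direction and each of these lines has $(1\pm1/n)D$ points of $E_u$.

\begin{lem}\label{lem:greedy}
The naming is regular with probability $1-o(1)$. Given a regular naming:

(a) with probability $1-o(1)$, no run aborts;

(b) $C_u$ equals a prescribed code of size $t^*$ with probability at most $D^{-t^*}\exp(MN-t^*+o(N))$;

(c) $C_u$ contains $i\le4$ prescribed distinct points with probability $O(D^{-i})$.
\end{lem}

\begin{IEEEproof}
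The other lines through distinct points of a line $\ell$ are all distinct. So, given $\ell\in\cL_u$, the number of points of $E_u$ on $\ell$ is binomial with mean $D$. The line counts are binomial with mean $N$. Chernoff's bound and a union bound give regularity.

For (a), consider one run without the abort rule, and put $y=1-t/N\ge\xi$. For $\ell\in\cL_u$, let $X_\ell(t)$ count the points of $E_u$ on $\ell$ whose other $M-1$ lines are uncovered after $t$ steps. Put
\[
R_\ell(t)=\frac{X_\ell(t)}{Dy^{M-1}}-1,\qquad\zeta(t)=\frac1n+\max_{\ell,\,s\le t}|R_\ell(s)|,
\]
and stop if $\zeta(t)>1/10$. Summing $X_\ell$ over the uncovered lines of one direction shows that $NDy^M(1+O(\zeta))$ points are available.

A point counted by $X_\ell$ is lost when the next chosen point lies on one of its other $M-1$ lines. These lines meet only in that point, so the probability is $\frac{M-1}{Ny}(1+O(\zeta))$. In the same step, $y^{M-1}$ is multiplied by $1-\frac{M-1}{Ny}+O(N^{-2})$. Thus the conditional expected change of $R_\ell$ is $O(\zeta/N)$.

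One step changes $X_\ell$ by at most $M$, and by $O(D/N)$ in expectation. So the martingale part of $R_\ell$ has increments $O(1/D)$ and total conditional variance $O(1/D)$. By Freedman's inequality \cite{Freedman}, it stays within $1/n$ of zero except with probability $\exp(-\Omega(D/n^2))$. Take a union bound over $u$ and $\ell$. Outside the exceptional event,
\[
\zeta(t)\le\frac3n+O\Bigl(\frac1N\Bigr)\sum_{s<t}\zeta(s).
\]
Induction gives $\zeta(t)\le\frac3n(1+O(1/N))^t=O(1/n)$. So the process never stops early, and the abort rule is never triggered.

For (b), sum over the orders in which the code could be chosen. By step 6, the probability is at most
\[
t^*!\prod_{t<t^*}\bigl[(1-n^{-1/2})ND(1-t/N)^M\bigr]^{-1}.
\]
Now use $t^*!\le(N/e)^{t^*}e^{o(N)}$ and $\sum_{t<t^*}-\ln(1-t/N)\le N$.

For (c), each of at most $N$ steps chooses a given point with conditional probability $O(1/(ND))$.
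\end{IEEEproof}

The next lemma is a weighted form of the random-order counting argument of Radhakrishnan \cite{Rad} and Linial and Luria \cite{LL}. For a set $L$ of lines and a positive function $g$ on lines, define
\[
W(L,g)=\sum_{z:\text{ all lines through }z\text{ are in }L}\ \prod_{\ell\ni z}\frac1{g(\ell)}.
\]

\begin{lem}\label{lem:count}
Let $|L|=Mi$ with $1\le i\le N$. Suppose $1/n\le g\le1$ and $W(L,g)\le(1+o(1))ND$. Then the number of codes that cover exactly $L$ is at most
\[
(ND/i)^i\,e^{-(M-1)i+o(N)}\prod_{\ell\in L}g(\ell).
\]
\end{lem}

\begin{IEEEproof}
We may assume that $L$ has $i$ lines in each direction. Consider only points with all their lines in $L$, and give such a point $z$ weight $\prod_{\ell\ni z}1/g(\ell)\le n^M$. Give the lines of $L$ in direction $1$ independent uniform times $\tau_\ell\in[0,1]$, and process them in decreasing order. On each one, choose a point with no covered line, with probability proportional to its weight. Stop if there is none.

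Fix a code $C$ that covers exactly $L$. Let $Z_\ell$ be the total weight of the choices on $\ell$ when all earlier choices follow $C$. Given the times, the procedure outputs $C$ with probability
\[
\prod_{\ell\in L}g(\ell)^{-1}\prod_{\ell\in L\text{ in direction }1}Z_\ell^{-1}.
\]
The $M$ lines through a point $z\notin C$ are covered by $M$ different points of $C$. So, given $\tau_\ell=\tau$, such a point on $\ell$ is still a choice with probability $\tau^{M-1}$. Hence $\E[Z_\ell\mid\tau_\ell=\tau]\le n^M+\tau^{M-1}d_\ell$, where $d_\ell$ is the total weight on $\ell$.

The average of the $d_\ell$ is at most $\bar d=(1+o(1))ND/i$, and $n^M/\bar d=o(1)$. Jensen's inequality gives
\[
\sum_\ell\E\ln Z_\ell\le i\int_0^1\ln(n^M+\tau^{M-1}\bar d)\,d\tau=i\bigl(\ln\bar d-(M-1)+o(1)\bigr).
\]
By Jensen's inequality again, each $C$ is output with probability at least the reciprocal of the claimed bound. These probabilities sum to at most $1$.
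\end{IEEEproof}

\subsection{Templates}

We now find weights $g$ by a weak regularity argument in the style of \cite{FK,TTV}.

\begin{lem}\label{lem:temp}
There is a family of $\exp(O(n^{4M+4}Q^{M-2}))$ functions from the set of all lines to $[1/n,1-1/n]$, called \emph{templates}, that depends only on $n$ and $M$ and has the following property. For every regular naming, every $u$ and every $L\subseteq\cL_u$, some template $g$ satisfies
\[
W(L,g)\le(1+O(1/n))ND,\qquad W(\cL_u\setminus L,1-g)\le(1+O(1/n))ND.
\]
\end{lem}

\begin{IEEEproof}
Put $\gamma=1/n$, $\eta=n^{-2M-1}$ and $\theta=\eta\gamma^2/2$. Identify the lines of one direction with $[Q]^{M-1}$. A \emph{test} is a product of $M-1$ Boolean functions on this set, the $i$th of which ignores the $i$th coordinate. There are at most $2^{(M-1)Q^{M-2}}$ tests.

An \emph{update} takes a test $\psi$, replaces $g$ by $g+\theta\psi(1-g)$ or by $g-\theta\psi g$, and truncates the result to $[\gamma,1-\gamma]$. A template is obtained from the constant $1/2$ by at most $4/(\eta\gamma)^2=4n^{4M+4}$ updates in each direction. This gives the stated count.

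Let $\chi$ equal $1-\gamma$ on $L$ and $\gamma$ elsewhere. Fix a direction, and let the next sums range over its lines in $\cL_u$. We claim that the permitted updates can reach a function $g$ such that, for all tests $\psi$,
\begin{equation}\label{eq:test}
\sum\psi\Bigl(\frac\chi g-1\Bigr)\le\eta\Lambda,\qquad\sum\psi\Bigl(\frac{1-\chi}{1-g}-1\Bigr)\le\eta\Lambda.
\end{equation}
Consider $\Phi(g)=\Lambda^{-1}\sum(\chi\ln g+(1-\chi)\ln(1-g))$. It starts at no less than $-\ln2$ and is never positive. Suppose the first inequality fails for $\psi$. The first update multiplies $g$ by $1+\theta\psi(1-g)/g$ and $1-g$ by $1-\theta\psi$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$, it raises $\Phi$ by at least $\theta\eta-\theta^2/\gamma^2=(\eta\gamma)^2/4$. Truncation moves $g$ toward $\chi$, so it does not lower $\Phi$. The second inequality is symmetric. This proves the claim.

By convexity, (\ref{eq:test}) also holds when the factors of $\psi$ take values in $[0,1]$. For a point $z$, let $\phi_j(z)$ be the value of $1_{\cL_u}\chi/g$ on the line through $z$ in direction $j$. This function ignores $z_j$ and takes values in $[0,n]$. In the sum $\sum_z\prod_j\phi_j(z)$, replace the factors one at a time by the corresponding indicators of $\cL_u$. When factor $j$ is replaced, fix $z_j$. The product of the other factors is then $n^{M-1}$ times a test with factors in $[0,1]$. So
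\[
\sum_z\prod_j\phi_j(z)\le|E_u|+M\eta n^MQ^M\le(1+O(1/n))ND,
\]
using regularity and $ND=p^MQ^M\ge n^{-M}Q^M$. The left side is at least $(1-\gamma)^MW(L,g)$. The same argument with $1-\chi$ and $1-g$ gives the other bound.
\end{IEEEproof}

For a template $g$, let $\nu_{u,g}$ be the distribution of a subset of $\cL_u$ that contains each line $\ell$ independently with probability $g(\ell)/(1+\xi)$.

\begin{lem}\label{lem:prod}
Fix a regular naming and $L\subseteq\cL_u$ with $|L|=Mi$, where $0\le i\le t^*$. Let $g$ be a template for $L$ from Lemma \ref{lem:temp}. The probability that run $u$ does not abort and some subset of $C_u$ covers exactly $L$ is at most
\[
(eN/i)^i\,e^{\omega N+o(N)}\,\nu_{u,g}(L),
\]
where the first factor is $1$ if $i=0$.
\end{lem}

\begin{IEEEproof}
The other $i'=t^*-i$ points of $C_u$ cover some $L'\subseteq\cL_u\setminus L$. For fixed $L'$, apply Lemma \ref{lem:count} to $(L,g)$ and $(L',1-g)$, and multiply by the bound in Lemma \ref{lem:greedy}(b). An empty set of lines contributes a factor $1$. The powers of $D$ cancel, leaving
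\[
(N/i)^i(N/i')^{i'}e^{M(N-t^*)+o(N)}\prod_Lg\prod_{L'}(1-g).
\]
Since $(N/i')^{i'}\le e^{N-i'}$, the factor before the products is at most $(eN/i)^ie^{(M+1)\xi N+o(N)}$.

At most $2M\xi N$ lines of $\cL_u$ lie outside $L\cup L'$. Expanding the product on the right therefore shows
\[
\sum_{L'}\prod_{L'}(1-g)\le\xi^{-2M\xi N}\prod_{\cL_u\setminus L}(1-g+\xi).
\]
Finally, $\prod_Lg\prod_{\cL_u\setminus L}(1-g+\xi)=(1+\xi)^{|\cL_u|}\nu_{u,g}(L)$ and $|\cL_u|\le2MN$.
\end{IEEEproof}

\subsection{Proof of the Lifting Theorem}\label{sub:proof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lift}]
A line holds at most one point of $C_u$, and only if its name contains $u$. Together with step 8, this gives the first assertion.

\emph{Packable systems.} Given a regular naming, Lemma \ref{lem:greedy}(c) bounds the expected number of rectangles in $\bigcup_uC_u$ by
\[
O(Q^{M+2}n^4D^{-4})=O(n^{4M+4}Q^{M-2})=o(\Lambda).
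\]
So step 8 deletes $o(\Lambda)$ points with probability $1-o(1)$. If $\mu_2(A)=0$, the sets $\cL_u$ with $u\in A$ are disjoint, and $p|A|=\mu_1(A)$. When no run aborts, $\bigcup_{u\in A}C_u$ is a code of size $|A|t^*\ge(1-\xi-o(1))\mu_1(A)\Lambda$. This gives the second assertion.

\emph{Colliding systems.} We first show that the names are typical for all templates at once. Fix a tuple of templates $(g_u)_{u\in U}$. For each line $\ell$, let $A_\ell\subseteq U$ contain each $u$ with probability $g_u(\ell)/(1+\xi)$, with all choices independent. Let $Y_\ell$ be the number of elements of $A_\ell$ in the name of $\ell$, and put
\[
h_\ell=a\Pr[Y_\ell=1]-\Pr[Y_\ell\ge2]\in[-1,1],
\]
where the probabilities are over $A_\ell$ only. As functions of the names, the $h_\ell$ are independent. Their means are $\E[a\mu_1(A_\ell)-\mu_2(A_\ell)]\le a\sigma$. By Hoeffding's inequality,
\begin{equation}\label{eq:names}
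\sum_\ell h_\ell\le Ma\sigma\Lambda+\Lambda/n
\end{equation}
except with probability $\exp(-\Lambda/(2Mn^2))$. The number of tuples is $\exp(O(n^{4M+5}\Lambda/Q))=\exp(o(\Lambda/n^2))$. So with probability $1-o(1)$, the naming is regular and satisfies (\ref{eq:names}) for every tuple. Fix such a naming.

Let $\kappa=\lceil4\sigma\Lambda\rceil$. Suppose that no run aborts and $P$ contains a code of size $\kappa$. Partition this code into subsets of the $C_u$, of sizes $i_u$. These subsets cover pairwise disjoint sets $L_u\subseteq\cL_u$ of total size $M\kappa$. By concavity,
\[
\prod_u(eN/i_u)^{i_u}\le(eN|U|/\kappa)^\kappa\le(eq/\sigma)^\kappa.
\]
The runs are independent, and $\omega N|U|\le\sigma\Lambda$. So by Lemma \ref{lem:prod}, a prescribed tuple $(L_u)$ occurs with probability at most
\[
(eq/\sigma)^\kappa e^{\sigma\Lambda+o(\Lambda)}\prod_u\nu_{u,g_u}(L_u),
\]
where $g_u$ is a template for $L_u$.

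Group the tuples $(L_u)$ by their templates. For fixed $(g_u)$, the sum of $\prod_u\nu_{u,g_u}(L_u)$ is at most the probability that all $Y_\ell\le1$ and $\sum_\ell Y_\ell=M\kappa$. This probability is at most
\[
(1+a)^{-M\kappa}\prod_\ell\E\bigl[(1+a)^{Y_\ell}1_{Y_\ell\le1}\bigr]=(1+a)^{-M\kappa}\prod_\ell(1+h_\ell)\le e^{-Ma\kappa/4+o(\Lambda)}.
\]
The last step uses (\ref{eq:names}), $\ln(1+a)\ge a/2$ and $\sigma\Lambda\le\kappa/4$. Summing over the $e^{o(\Lambda)}$ tuples of templates bounds the probability of a code of size $\kappa$ by
\[
\exp\Bigl(\kappa\Bigl(1+\ln\frac q\sigma-\frac{Ma}4\Bigr)+\sigma\Lambda+o(\Lambda)\Bigr).
\]
By (\ref{eq:M}), this is at most $e^{-3\sigma\Lambda+o(\Lambda)}=o(1)$. Lemma \ref{lem:greedy}(a) completes the proof.
\end{IEEEproof}

\subsection{Hardness for Categorical Attributes}

\begin{thm}\label{thm:cd}
There is an absolute constant $C$ such that, for every sufficiently large fixed $M$, the $M$-CD problem has no $(C\ln M/M)$-approximation unless $NP\subseteq BPP$. This holds even for $f(S)=|S|$.
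\end{thm}

\begin{IEEEproof}
Apply Lemma \ref{lem:lc} with $a=4(C_1+3)\ln M/M$ and $\sigma=10a$. Then $\ln(q/\sigma)\le(C_1+1)\ln M$, so (\ref{eq:M}) holds. Lift the system, with $n$ large enough that Theorem \ref{thm:lift} fails with probability at most $1/10$. Take $V=P$ and $k=|P|$.

In the packable case $OPT\ge\Lambda/2$, and in the colliding case every feasible set has at most $40a\Lambda$ nodes. In the first case, a $160a$-approximation returns at least $80a\Lambda$ nodes in expectation. No code has more than $\Lambda$ points, so it returns more than $40a\Lambda$ nodes with probability at least $40a$. A constant number of repetitions distinguishes the two cases.
\end{IEEEproof}

\subsection{Hardness for Euclidean Distances}

Without rectangles, the encoding of Example \ref{ex:rect} can be improved by moving each point slightly toward its neighbors.

\begin{lem}\label{lem:embed}
Let $M\ge3$ and $\delta=1/(2M)$. Suppose $P\subseteq[Q]^M$ has no rectangle and has at most two points on each line. Then $P$ can be mapped in polynomial time into $\mathbb{Q}^{MQ}$ so that two points on a line have squared distance at most $2-3\delta$, and every other pair has squared distance at least $4-4\delta$.
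\end{lem}

\begin{IEEEproof}
Use one block $\mathbb{Q}^Q$ for each coordinate, with unit vectors $\mathbf e_1,\dots,\mathbf e_Q$. Block $j$ of the image of $z$ is $\mathbf e_{z_j}+\delta\mathbf e_{w_j}$ if another point $w\in P$ lies on the line through $z$ in direction $j$. Otherwise it is $\mathbf e_{z_j}$.

If $z,z'$ lie on a line, the block of its direction contributes $2(1-\delta)^2$ to their squared distance. Every other block contributes at most $2\delta^2$. The total is at most $2-4\delta+2M\delta^2=2-3\delta$.

In general, if $z_j\ne z'_j$, the difference of the images has two entries in block $j$, at positions $z_j$ and $z'_j$, of absolute value $1$ or $1-\delta$. The entry at $z'_j$ is reduced exactly when changing $z_j$ to $z'_j$ in $z$ gives a point of $P$, and symmetrically for the entry at $z_j$.

If $z,z'$ differ in at least three coordinates, their squared distance is at least $6(1-\delta)^2\ge4$. If they differ in exactly two, they are opposite corners of a rectangle of the grid. Each of its other two corners reduces two of the four entries when it belongs to $P$. At most one of them belongs to $P$. So the squared distance is at least $2+2(1-\delta)^2\ge4-4\delta$.
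\end{IEEEproof}

\begin{thm}\label{thm:ed}
There is an absolute constant $C$ such that, for every sufficiently small fixed $\eps>0$, the $(\sqrt2+\eps)$-ED problem has no $C\eps\ln^2(1/\eps)$-approximation unless $NP\subseteq BPP$. This holds even for $f(S)=|S|$. Under the same assumption, $c$-ED has no constant-factor approximation for any $1\le c\le\sqrt2$.
\end{thm}

\begin{IEEEproof}
Let $M=\lfloor1/(6\eps)\rfloor$, $a=8\ln M/M$, $\sigma=27a$ and $q=2$. Then (\ref{eq:M}) holds for small $\eps$. Lift the system of Lemma \ref{lem:chan} and embed the result by Lemma \ref{lem:embed}. Take $r^2=4-4\delta$ and $k=|P|$.

For $c=\sqrt2+\eps$ we have $c^2\le2+3\eps\le2+\delta$. Since $(2+\delta)(2-3\delta)<4-4\delta$, two points on a line are at distance less than $r/c$. So every permitted output is a code. Conversely, every code has pairwise distances at least $r$, and hence $OPT=\alpha(P)$.

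By Theorem \ref{thm:lift}, the two cases give $OPT\ge\beta\Lambda/2$ and $OPT\le108a\Lambda$. As in Theorem \ref{thm:cd}, an approximation with ratio
\[
432a/\beta=O(\log^2M/M)=O(\eps\log^2(1/\eps))
\]
distinguishes them. For the last assertion, an algorithm for $c\le\sqrt2$ is also an algorithm for $\sqrt2+\eps$, and $\eps$ can be taken arbitrarily small.
\end{IEEEproof}

\section{Related Work}

Several works maximize a submodular function under pairwise conflicts. Besides \cite{MS}, Chekuri and Quanrud \cite{CQ} obtain ratio $\Omega(1/m)$ in inductively $m$-independent graphs, which gives $\Omega(1/M)$ for $M$-CD without a budget. Fahrbach et al. \cite{GIST} analyze greedy selection at half the optimal separation in general metrics. Our algorithm combines contention resolution \cite{CVZ} with the classical logarithmic gain for graphs with few triangles \cite{AKS}. Jiang and Vardy \cite{JV} used that gain to construct codes.

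On the hardness side, the closest results are those for $M$-dimensional matching \cite{HSS,LST} and for independent set in graphs of degree $d$. For the latter, the bound $O(\log^2d/d)$ is due to Austrin, Khot and Safra \cite{AuKS} from unique games, and to Bhangale and Khot \cite{BK} from NP. Lemmas \ref{lem:lc} and \ref{lem:chan} are variants of the standard reductions in \cite{FGLSS,Trevisan,HSS}. Theorem \ref{thm:lift} plays the part that sparsification plays in those works, while keeping the instance inside a grid. For $M=3$, the counting version of $M$-CD contains partial Latin square extension, which is APX-hard \cite{HJKS}. We know of no earlier hardness factor for $M$-CD that grows with $M$, or for $(\sqrt2+\eps)$-ED that grows as $\eps\to0$. Afshani and Hatami \cite{AH} study the complementary Euclidean problem of finding many points of small diameter.

The tools in the lifting theorem have earlier sources. Lemma \ref{lem:greedy}(a) is the usual analysis of random greedy hypergraph matching, for which see Bennett and Bohman \cite{BB}. Lemma \ref{lem:count} adapts \cite{Rad,LL}, and Lemma \ref{lem:temp} adapts \cite{FK,TTV}. Making an independent random choice on each line of a geometry is reminiscent of random block constructions in Ramsey theory, such as \cite{MV}.

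\section{Conclusion}

In this paper, we studied how far structured dissimilarities improve the approximability of diversified top-$k$ search. Assuming $NP\not\subseteq BPP$, the optimal ratio for removing near-duplicates among profiles with $M$ categorical attributes is $\Theta(\log M/M)$. Under the same assumption, the optimal Euclidean ratio at relaxation $\sqrt2+\eps$ lies between $\Omega(\eps\log(1/\eps))$ and $O(\eps\log^2(1/\eps))$. We have not closed this last logarithmic gap. The hard instances use alphabets and dimensions of polynomial size, so they do not cover fixed alphabets, fixed dimension, or the particular random-walk dissimilarity used in the experiments of \cite{MS}.

\begin{thebibliography}{99}
\bibitem{AH} P. Afshani and H. Hatami, ``Approximation and inapproximability results for maximum clique of disc graphs in high dimensions,'' arXiv:cs/0701009.
\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, ``A note on Ramsey numbers,'' \emph{J. Combin. Theory Ser. A}, 1980.
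\bibitem{AuKS} P. Austrin, S. Khot, and M. Safra, ``Inapproximability of vertex cover and independent set in bounded degree graphs,'' \emph{Theory of Computing}, 2011.
\bibitem{BB} P. Bennett and T. Bohman, ``A natural barrier in random greedy hypergraph matching,'' \emph{Combin. Probab. Comput.}, 2019.
\bibitem{BK} A. Bhangale and S. Khot, ``UG-hardness to NP-hardness by losing half,'' in \emph{CCC}, 2019.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, 2011.
\bibitem{Chan} S. O. Chan, ``Approximation resistance from pairwise-independent subgroups,'' \emph{J. ACM}, 2016.
\bibitem{CQ} C. Chekuri and K. Quanrud, ``Independent sets in elimination graphs with a submodular objective,'' arXiv:2307.02022.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak, and R. Zenklusen, ``Submodular function maximization via the multilinear relaxation and contention resolution schemes,'' \emph{SIAM J. Comput.}, 2014.
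\bibitem{GIST} M. Fahrbach et al., ``GIST: Greedy independent set thresholding for max-min diversification with submodular utility,'' arXiv:2405.18754.
\bibitem{Feige} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, 1998.
\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy, ``Interactive proofs and the hardness of approximating cliques,'' \emph{J. ACM}, 1996.
\bibitem{Freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, 1975.
\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, 1999.
\bibitem{HJKS} I. Hajirasouliha, H. Jowhari, R. Kumar, and R. Sundaram, ``On completing Latin squares,'' in \emph{STACS}, 2007.
\bibitem{HSS} E. Hazan, S. Safra, and O. Schwartz, ``On the complexity of approximating $k$-set packing,'' \emph{Comput. Complexity}, 2006.
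\bibitem{JV} T. Jiang and A. Vardy, ``Asymptotic improvement of the Gilbert--Varshamov bound on the size of binary codes,'' \emph{IEEE Trans. Inform. Theory}, 2004.
\bibitem{LST} E. Lee, O. Svensson, and T. Thiery, ``Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection,'' in \emph{STOC}, 2025.
\bibitem{LL} N. Linial and Z. Luria, ``An upper bound on the number of high-dimensional permutations,'' \emph{Combinatorica}, 2014.
\bibitem{MV} S. Mattheus and J. Verstraete, ``The asymptotics of $r(4,t)$,'' \emph{Ann. of Math.}, 2024.
\bibitem{MS} Z. Meng and H. Shen, ``Diversified top-$k$ similarity search in large attributed networks,'' arXiv:1608.05346.
\bibitem{Molloy} M. Molloy, ``The list chromatic number of graphs with small clique number,'' \emph{J. Combin. Theory Ser. B}, 2019.
\bibitem{PS} S. Pettie and H.-H. Su, ``Distributed coloring algorithms for triangle-free graphs,'' \emph{Inform. and Comput.}, 2015.
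\bibitem{Rad} J. Radhakrishnan, ``An entropy proof of Bregman's theorem,'' \emph{J. Combin. Theory Ser. A}, 1997.
\bibitem{Rankin} R. A. Rankin, ``The closest packing of spherical caps in $n$ dimensions,'' \emph{Proc. Glasgow Math. Assoc.}, 1955.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, 1998.
\bibitem{Trevisan} L. Trevisan, ``Non-approximability results for optimization problems on bounded degree instances,'' in \emph{STOC}, 2001.
\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' in \emph{CCC}, 2009.
\end{thebibliography}

\end{document}
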